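# Structure Preserving H-infinity Control Is Optimal within a Factor 5/2 on Flow Networks with Matched Disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a network with a controllable single-input linear system in each node, controlled flows along the edges, and disturbances that enter the nodes in the same way as the flows. Performance is measured by the $H_\infty$ norm from disturbances to node outputs and control inputs. It is proved that dynamic state feedback in which each edge sees only its two end nodes comes within a factor $5/2$ of the centralized optimum. The factor is the same for all graphs and all node dynamics. The nodes may be heterogeneous, unstable and of any order, and may contain output weights such as integrators. The controller is obtained from a convex condition. Examples show that the factor cannot be replaced by 1, and that no constant factor is possible for unmatched disturbances.

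## 1. Introduction

An $H_\infty$ optimal controller for a large network normally connects every sensor to every actuator. If each actuator is restricted to local measurements, the synthesis problem is known to be convex only in special situations, such as quadratic invariance (Rotkowitz and Lall, 2006). It is therefore hard to tell how much performance the restriction costs. This paper bounds the cost for the following problem.

*Given a graph $(\mathcal V,\mathcal E)$ and the node dynamics*
$$
\dot x_i=A_ix_i+b_i\Big(w_i+\sum_{j:(i,j)\in\mathcal E}u_{ij}\Big),\qquad y_i=C_ix_i,\qquad i\in\mathcal V,\tag{1}
$$
*with scalar flows $u_{ij}=-u_{ji}$, make the $H_\infty$ norm from $w$ to $(y,u)$ small by a feedback law in which $u_{ij}$ depends only on $x_i$ and $x_j$.*

Lidström and Rantzer (2016) found that the cost is zero when the nodes are stable and of first order. Rantzer, Lidström and Pates (2016) obtained optimal decentralized integral action for such nodes, under a different, frequency weighted criterion. They also pointed out how seldom decentralized control is known to match centralized control.

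Later exact results cover plants with a bottleneck frequency (Bergeling, Pates and Rantzer, 2019), relaxation systems (Pates, Bergeling and Rantzer, 2019) and classes of passive reciprocal networks (Pates, 2022). McCurdy, Collins and Jensen (2026) give conditions for exact decentralization in linear quadratic control. All of these require special dynamics. For general dynamics one can truncate a centralized controller whose gains decay with distance (Bamieh, Paganini and Dahleh, 2002; Shin et al., 2022), but the radius needed then depends on the plant.

The main result here is that no special dynamics are needed if a fixed loss is accepted. For every system (1) with controllable pairs $(A_i,b_i)$, the decentralized and centralized optimal values satisfy
$$
\gamma_{\rm dec}\le\tfrac52\,\gamma_{\rm cen}.
$$
Each node computes one scalar potential from its own state, and each flow is a difference of potentials. To my knowledge, no bound independent of both the graph and the node dynamics was known before.

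The convex design condition below comes from completing a square, in the spirit of Karimi and Kammer (2017) and the decentralized certificates of Pates and Mallada (2019). The new point is that the condition can always be met with bounded loss. The proof uses a duality related to the Toeplitz corona theorem (Arveson, 1975). It also uses analytic majorants built from conjugate functions, a classical device in Hardy space theory (see, e.g., Bourgain, 1984).

Section 2 fixes notation and Section 3 proves the main result. Section 4 applies it to networks, including integral action. Section 5 gives two examples that mark its limits, and Section 6 concludes. A standard matrix fact is proved in the appendix.

## 2. Notation

Let $\mathbb T$ be the imaginary axis together with $\infty$. The variable $\zeta=(1-s)/(1+s)$ identifies $\mathbb T$ with the unit circle, and $\mathcal A$ denotes the complex polynomials in $\zeta$. The Euclidean norm is $|\cdot|$. The space $L_2$ on the imaginary axis has inner product $\langle f,g\rangle=\int g^*f\,d\omega$ and norm $\|\cdot\|$.

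The Hardy spaces of the right half plane are $H_2$ and $H_\infty$, and $RH_\infty$ is the real rational part of $H_\infty$. The same symbols are used for matrices. The orthogonal projection of $L_2$ onto $H_2$ is $P_+$. Two standard facts will be used (Garnett, 1981).

* If $a,b\in H_\infty$ and $h\in H_2$, then $P_+(\bar aP_+(\bar bh))=P_+(\bar a\bar bh)$.
* If $0<v\in L_2$ and $\int|\log v|/(1+\omega^2)\,d\omega<\infty$, then $v=|h|$ for an outer function $h\in H_2$. By Beurling's theorem, $\mathcal Ah$ is dense in $H_2$.

## 3. Main result

Consider $n$ subsystems with scalar inputs $\xi_i$, coupled through a real matrix $B$:
$$
\dot x_i=A_ix_i+b_i\xi_i,\qquad y_i=C_ix_i,\qquad \xi=Bu+w.\tag{2}
$$
Here $x_i\in\mathbb R^{d_i}$ and each pair $(A_i,b_i)$ is controllable. Put $L=BB^T$.

A controller is a law $u=K(s)x$ with $K$ proper and real rational. It is *stabilizing* if it has a realization that makes the closed loop state matrix Hurwitz. In that case $\gamma(K)$ denotes the $H_\infty$ norm from $w$ to $(y,u)$. It is *structure preserving* if $u_e$ does not depend on $x_i$ whenever $B_{ie}=0$. Let $\gamma_{\rm cen}$ be the infimum of $\gamma(K)$ over all stabilizing controllers, and $\gamma_{\rm dec}$ the infimum over the structure preserving ones.

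Define the $RH_\infty$ functions
$$
D_i(s)=\frac{\det(sI-A_i)}{(s+1)^{d_i}},\qquad R_i(s)=D_i(s)(sI-A_i)^{-1}b_i .
$$
By controllability, the entries of $(s+1)^{d_i}R_i$ form a basis for the polynomials of degree less than $d_i$. Hence there are constant row vectors $f_i$ and $f_i'$ with
$$
f_iR_i=\frac1{s+1},\qquad f_i'R_i=1-D_i .
$$

**Theorem 1.** *For the system (2) and a number $\gamma>0$, consider the following convex condition on $q_1,\dots,q_n\in RH_\infty$:*
$$
BB^T+\operatorname{diag}\big(2\operatorname{Re}(D_iq_i)-|C_iR_iq_i|^2\big)\succ\gamma^{-2}I\quad\text{on }\mathbb T.\tag{3}
$$

*(a) If the off-diagonal entries of $BB^T$ are non-positive and $\gamma>\frac52\gamma_{\rm cen}$, then (3) has a solution.*

*(b) For every solution of (3) and all sufficiently small $\delta>0$, the structure preserving controller*
$$
u=-B^T\varphi,\qquad \varphi_i=\frac{s+1}{\delta s+q_i(s)}\,f_ix_i\tag{4}
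$$
*is stabilizing and has $\gamma(K)\le\gamma$. This remains true, with the same $q_i$ and $\delta$, if $B$ is replaced in (2) and (4) by any $\tilde B$ with $\tilde B\tilde B^T\succeq BB^T$.*

*In particular, $\gamma_{\rm dec}\le\frac52\gamma_{\rm cen}$ whenever $BB^T$ has non-positive off-diagonal entries.*

The proof compares two kinds of obstruction. An obstruction to (3) is a family of $H_2$ functions whose *moduli* vary little between neighbouring nodes. An obstruction to centralized control is a family in which the *functions themselves* vary little. Spectral factorization cannot turn the first kind into the second, since it is not Lipschitz in $L_2$. The following map takes its place.

**Lemma 2.** *For $0\le v\in L_2$ define*
$$
F(v)=2P_+v,\qquad \Psi(v)=P_+\Big(v^2\big/\,\overline{F(v)}\Big),\qquad \Psi(0)=0 .
$$
*Then $\Psi(cv)=c\Psi(v)$ for $c\ge0$, and the following hold.*

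*(i) $\|F(v)\|^2=2\|v\|^2$ and $\langle F(v),\Psi(v)\rangle=\|v\|^2$.*

*(ii) If $m\in H_\infty$, $h\in H_2$ and $|h|=v$, then $\|P_+(\bar m\Psi(v))\|\le\|P_+(\bar mh)\|$.*

*(iii) $\|\Psi(v)-\Psi(v')\|^2\le\frac{25}8\|v-v'\|^2$ for all non-negative $v,v'\in L_2$.*

*Proof.* For every real $v\in L_2$ we have $v-P_+v=\overline{P_+v}$. Thus $F=2P_+v$ satisfies $\operatorname{Re}F=v$ and $\|F\|^2=2\|v\|^2$.

Let $v\ge0$ be non-zero. Then $F\neq0$ almost everywhere and $|v^2/\bar F|\le v$, so $\Psi(v)$ is well defined. Homogeneity is clear. Since $F\in H_2$,
$$
\langle F,\Psi(v)\rangle=\langle F,v^2/\bar F\rangle=\|v\|^2,
$$
which proves (i).

In the open right half plane, $h$ and $\operatorname{Re}F$ are the Poisson integrals of their boundary values. Hence $|h|\le\operatorname{Re}F\le|F|$ and $\operatorname{Re}F>0$ there. So $a=h/F$ belongs to $H_\infty$ and $\|a\|_\infty\le1$. On the axis $v^2/\bar F=\bar ah$, and therefore
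$$
P_+(\bar m\Psi(v))=P_+(\bar m\bar ah)=P_+\big(\bar aP_+(\bar mh)\big).
$$
This proves (ii).

Finally, $v=(F+\bar F)/2$ and $P_+\bar F=0$ give
$$
\Psi(v)=\tfrac12F+\tfrac14P_+\big(F^2/\bar F\big).
$$
The map $z\mapsto z^2/\bar z$, extended by $0\mapsto0$, keeps the modulus and triples the argument. It therefore has Lipschitz constant 3 on $\mathbb C$. It follows that
$$
\|\Psi(v)-\Psi(v')\|\le\tfrac54\|F(v)-F(v')\|=\tfrac54\sqrt2\,\|v-v'\|,
$$
which is (iii). $\square$

**Lemma 3.** *Let $L=BB^T$ have non-positive off-diagonal entries and let $M=\operatorname{diag}(m_i)\in RH_\infty$. Suppose that $X,U\in H_\infty$ satisfy*
$$
MX-BU=I,\qquad \left\|\begin{bmatrix}X\\U\end{bmatrix}\right\|_\infty\le\gamma_0 .
$$
*Then for $0<\mu<4/(25\gamma_0^2)$ there are $p_1,\dots,p_n\in RH_\infty$ such that*
$$
\Phi_p:=L+\operatorname{diag}\big(2\operatorname{Re}(m_ip_i)-|p_i|^2\big)\succ\mu I\quad\text{on }\mathbb T.
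$$

*Proof.* It is enough to find a solution $p\in\mathcal A^n$. Indeed, $\overline{p(\bar s)}$ is then also a solution. Since $\Phi_p$ is concave in $p$, the average of the two is a solution with real coefficients. Suppose, for a contradiction, that there is no solution in $\mathcal A^n$.

*Step 1: separation.* Consider the continuous Hermitian matrix functions on $\mathbb T$ that are $\preceq\Phi_p-\mu I$ for some $p\in\mathcal A^n$. They form a convex set, disjoint from the open cone of positive definite functions. By the Hahn–Banach and Riesz theorems, there is a positive semidefinite matrix measure $W$ on $\mathbb T$ with $\operatorname{tr}W(\mathbb T)=1$ and $\int\operatorname{tr}(\Phi_p\,dW)\le\mu$ for all $p\in\mathcal A^n$.

For a finite positive measure $\sigma$, put
$$
J(m,\sigma)=\sup_{p\in\mathcal A}\int\big(2\operatorname{Re}(mp)-|p|^2\big)\,d\sigma .
$$
Maximizing over each $p_i$ separately gives
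$$
\operatorname{tr}\big(LW(\mathbb T)\big)+\sum_iJ(m_i,W_{ii})\le\mu.\tag{5}
$$

*Step 2: smoothing.* The number $J(m,\sigma)$ is the squared norm of the projection of $\bar m$ onto the closure of $\mathcal A$ in $L_2(\sigma)$. It is therefore continuous in $m$ for the supremum norm.

Work in the variable $\zeta$. Let $\sigma^r$ be the convolution of $\sigma$ with the Poisson kernel of radius $r<1$, and let $m^r(\zeta)=m(r\zeta)$. Since $\operatorname{Re}(mp)$ is harmonic and $|p|^2$ is subharmonic,
$$
\int\big(2\operatorname{Re}(mp)-|p|^2\big)\,d\sigma^r\le\int\big(2\operatorname{Re}(m^rp^r)-|p^r|^2\big)\,d\sigma\le J(m^r,\sigma).
$$
Also $m_i^r\to m_i$ uniformly as $r\to1$, and $W^r(\mathbb T)=W(\mathbb T)$. Fix $\mu'$ with $\mu<\mu'<4/(25\gamma_0^2)$. For $r$ close to 1, (5) then holds with $W^r$ and $\mu'$ in place of $W$ and $\mu$.

Write $dW^r=V(\omega)\,d\omega$ and $v_i=V_{ii}^{1/2}$, so that $\|v\|=1$. Each $v_i$ either vanishes identically or lies between two positive multiples of $(1+\omega^2)^{-1/2}$. Thus $v_i=|h_i|$, where $h_i\in H_2$ is zero or outer. By Beurling's theorem,
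$$
J(m_i,W_{ii}^r)=\sup_{p\in\mathcal A}\big(2\operatorname{Re}\langle ph_i,\bar m_ih_i\rangle-\|ph_i\|^2\big)=\|P_+(\bar m_ih_i)\|^2 .
$$
For $i\ne j$ we have $L_{ij}\le0$ and $|V_{ij}|\le v_iv_j$, so $\operatorname{tr}(LV)\ge v^TLv$. Hence
$$
\|B^Tv\|^2+\sum_i\|P_+(\bar m_ih_i)\|^2\le\mu'.\tag{6}
$$

*Step 3: an obstruction to $X$ and $U$.* Let $F$ and $g$ be the vectors with entries $F(v_i)$ and $\Psi(v_i)$. By Lemma 6 in the appendix, $x^*Lx$ is a sum of terms $|\alpha x_i-\beta x_j|^2$ with $\alpha,\beta\ge0$. For each such term, Lemma 2(iii) gives
$$
\|\alpha g_i-\beta g_j\|^2=\|\Psi(\alpha v_i)-\Psi(\beta v_j)\|^2\le\tfrac{25}8\|\alpha v_i-\beta v_j\|^2 .
$$
So $\|B^Tg\|^2\le\frac{25}8\|B^Tv\|^2$. With Lemma 2(ii) and (6), this yields
$$
\|P_+M^*g\|^2+\|B^Tg\|^2\le\tfrac{25}8\mu' .
$$
Now use Lemma 2(i), the identity $MX-BU=I$ and the fact that $XF\in H_2$:
$$
\begin{aligned}
1=\langle F,g\rangle&=\langle XF,P_+M^*g\rangle-\langle UF,B^Tg\rangle\\
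&\le\gamma_0\|F\|\sqrt{\tfrac{25}8\mu'}=\tfrac52\gamma_0\sqrt{\mu'}<1 .
\end{aligned}
$$
This contradiction proves the lemma. $\square$

*Proof of Theorem 1.* Put $\mu=\gamma^{-2}$ and $\eta_i=D_i^{-1}\xi_i$. With zero initial state,
$$
\xi_i=D_i\eta_i,\qquad x_i=R_i\eta_i,\qquad \eta_i=\xi_i+f_i'x_i=(s+1)f_ix_i .\tag{7}
$$

(a) Choose a stabilizing $K$ and a number $\gamma_0$ with $\gamma(K)<\gamma_0<2\gamma/5$. Let $H$ and $U$ be the closed loop transfer matrices from $w$ to $\eta$ and $u$. Both are in $RH_\infty$, by stability and (7), and $\operatorname{diag}(D_i)H-BU=I$.

For $\varepsilon>0$, spectral factorization gives scalar functions $S_i$ with $S_i,S_i^{-1}\in RH_\infty$ and $|S_i|^2=|C_iR_i|^2+\varepsilon^2$ on $\mathbb T$. Set $m_i=D_i/S_i$ and $X=\operatorname{diag}(S_i)H$. Then $MX-BU=I$, and for small $\varepsilon$
$$
\left\|\begin{bmatrix}X\\U\end{bmatrix}\right\|_\infty^2\le\gamma(K)^2+\varepsilon^2\|H\|_\infty^2\le\gamma_0^2 .
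$$
Take $p_i$ from Lemma 3 and put $q_i=p_i/S_i$. Since $D_iq_i=m_ip_i$ and $|C_iR_iq_i|\le|p_i|$ on $\mathbb T$, condition (3) holds.

(b) Put $\tilde q_i=\delta s+q_i$ and $Y=\operatorname{diag}(D_i\tilde q_i)$. Both $s(D_i-1)$ and $sR_i$ belong to $RH_\infty$. On the imaginary axis, where $\operatorname{Re}s=0$, replacing $q_i$ by $\tilde q_i$ therefore changes the left side of (3) by $O(\delta)$ uniformly. As $\mathbb T$ is compact, for small $\delta$ we have
$$
L+2\operatorname{Re}Y-\operatorname{diag}\big(|C_iR_i\tilde q_i|^2\big)\succeq\mu I\qquad\text{for }\operatorname{Re}s=0.\tag{8}
$$
By (3) and the minimum principle for harmonic functions, $L+2\operatorname{Re}\operatorname{diag}(D_iq_i)\succeq\mu I$ for $\operatorname{Re}s\ge0$. In that region
$$
\operatorname{Re}(D_i\tilde q_i)\ge\operatorname{Re}(D_iq_i)-\delta\|s(D_i-1)\|_\infty .
$$
So for small $\delta$ we also have
$$
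L+2\operatorname{Re}Y\succ0\qquad\text{for }\operatorname{Re}s\ge0.\tag{9}
$$

By (7), the controller (4) gives $\eta_i=\tilde q_i\varphi_i$, and the closed loop satisfies $(Y+L)\varphi=w$. Write $q_i=\nu_i/\rho_i$ with polynomials $\nu_i,\rho_i$ and $\rho_i$ Hurwitz. Realize the $i$th filter in (4) in companion form with denominator $\delta s\rho_i+\nu_i$. Up to a constant factor, the closed loop characteristic polynomial is
$$
\det(I+LY^{-1})\prod_i\det(sI-A_i)\,(\delta s\rho_i+\nu_i)=\det(Y+L)\prod_i(s+1)^{d_i}\rho_i .
$$
By (9) and $L\succeq0$, the Hermitian part of $Y+L$ is positive definite for $\operatorname{Re}s\ge0$. Hence this polynomial is Hurwitz.

On the imaginary axis, $y_i=C_iR_i\tilde q_i\varphi_i$ and $|u|^2=\varphi^*L\varphi$. Thus (8) gives
$$
\begin{aligned}
|y|^2+|u|^2&\le\varphi^*(2L+2\operatorname{Re}Y-\mu I)\varphi\\
&=2\operatorname{Re}(\varphi^*w)-\mu|\varphi|^2\le\gamma^2|w|^2 .
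\end{aligned}
$$
Stability and the norm bound were deduced from (8) and (9) alone. Both inequalities persist when $L$ is increased, which proves the statement about $\tilde B$. $\square$

## 4. Control on Networks

Give each edge $(i,j)$ a gain $\beta_{ij}>0$ and let its column of $B$ be $\beta_{ij}(e_i-e_j)$, where $e_i$ are the unit vectors. A node with an actuator of its own contributes a column $\beta_ie_i$. Then $BB^T$ has non-positive off-diagonal entries, so Theorem 1 applies, and (4) becomes
$$
u_{ij}=\beta_{ij}(\varphi_j-\varphi_i),\qquad u_i=-\beta_i\varphi_i .
$$
Problem (1) is the case $\beta_{ij}=1$, $\beta_i=0$. Edges with different gains at their two ends are also covered, as long as the signs are opposite. By part (b), edges and actuators can be added later without retuning any filter, and both stability and the bound $\gamma$ are kept.

**Computation.** Restrict the $q_i$ to real polynomials in $\zeta$ of a fixed degree. A Schur complement and the Kalman–Yakubovich–Popov lemma then turn (3) into a linear matrix inequality. Such polynomials are uniformly dense in $RH_\infty$. So for $\gamma>\frac52\gamma_{\rm cen}$ the inequality is feasible when the degree is large enough.

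**Integral action.** At any chosen set of nodes, append a state $z_i$ with $\dot z_i=c_ix_i$ and include $z_i/\tau_i$ in $y_i$, where $\tau_i>0$. The extended node is controllable provided that $\left[\begin{smallmatrix}A_i&b_i\\c_i&0\end{smallmatrix}\right]$ is invertible. If the extended network is stabilizable, Theorem 1 gives a decentralized law within the factor $5/2$ for this frequency weighted criterion. Each potential is then a filtered combination of $x_i$ and the local integral $z_i$. Closed loop stability forces $c_ix_i\to0$ under constant disturbances. Resonant weights for periodic disturbances are handled in the same way.

**A case without loss.** Let $G_i=C_i(sI-A_i)^{-1}b_i$ and fix a point $s_0$ on the imaginary axis. Suppose that each node is of one of two types:

* $G_i$ has a pole at $s_0$. Put $\kappa_i=0$.
* $A_i$ is Hurwitz and $\|G_i\|_\infty=|G_i(s_0)|>0$. Put $\kappa_i=|G_i(s_0)|^{-2}$.

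If $\lambda=\lambda_{\min}(L+\operatorname{diag}\kappa_i)$ is positive, then $\gamma_{\rm dec}=\gamma_{\rm cen}=\lambda^{-1/2}$. Indeed, $q_i=\kappa_i/D_i$ solves (3) for every $\gamma>\lambda^{-1/2}$. Conversely, every stable closed loop has $|\xi_i|^2=\kappa_i|y_i|^2$ at $s_0$. Taking $w$ to be a unit eigenvector for $\lambda$ gives
$$
1=w^T(\xi-Bu)\le\lambda^{1/2}\big(|y|^2+|u|^2\big)^{1/2}.
$$
This lower bound is the single frequency argument of Lidström and Rantzer (2016) and Bergeling et al. (2019). Theorem 1 needs no such common frequency.

## 5. Examples

The first example shows that some loss is unavoidable, already for three first order nodes of which one is unstable.

**Proposition 4.** *Let $b_i=C_i=1$ and*
$$
A=\operatorname{diag}(A_i)=\operatorname{diag}(-10,10,-10),\qquad B=\sqrt{57}\begin{bmatrix}1&0\\-1&1\\0&-1\end{bmatrix}.
$$
*Then $\gamma_{\rm dec}>\gamma_{\rm cen}=1/\sqrt{75}$.*

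*Proof.* Put $a=(3,-1,3)^T$, $c=(1,0,-1)^T$, $p=(1,6,1)^T$ and
$$
Y=aa^T+\tfrac12\big(10+\sqrt{82}\big)cc^T,\qquad \Sigma=A+Y .
$$
Then $Y\succeq0$, $Yp=0$ and $\Sigma c=\sqrt{82}\,c$. In the basis $(1,0,1)^T/\sqrt2$, $(0,1,0)^T$ of $c^\perp$, the matrix of $\Sigma$ is $\left[\begin{smallmatrix}8&-3\sqrt2\\-3\sqrt2&11\end{smallmatrix}\right]$. From this one checks that
$$
\Sigma\succ0,\qquad \Sigma^2=L+A^2-75I.
$$

Let $Y_\varepsilon=Y+\varepsilon I$, $\varphi=Y_\varepsilon^{-1}x$ and $u=-B^T\varphi$, where $\varepsilon>0$. Then
$$
\begin{aligned}
\tfrac{d}{dt}\big(x^TY_\varepsilon^{-1}x\big)+|x|^2+|u|^2
&=\varphi^T\big((\Sigma+\varepsilon I)^2-A^2-L\big)\varphi+2\varphi^Tw\\
&\le\frac{|w|^2}{75-O(\varepsilon)} .
\end{aligned}
$$
Hence this controller is stabilizing for small $\varepsilon$, and $\gamma_{\rm cen}\le1/\sqrt{75}$.

For any stabilizing $K$, let $X$ and $U$ be the transfer matrices from $w$ to $x$ and $u$, so that $(sI-A)X-BU=I$. Put $h=(sI+\Sigma)^{-1}p$. On the axis $(sI-A)^*h=Yh-p$, and therefore
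$$
X^*Yh-U^*B^Th=h+X^*p .
$$
Here $X^*p\perp h$, because $X$ is stable and strictly proper. The identity $Y^2+L-75I=\Sigma Y+Y\Sigma$ and Parseval's formula give
$$
\|Yh\|^2+\|B^Th\|^2-75\|h\|^2=2\pi\,p^TYp=0.
$$
It follows that
$$
\|p^TX\|^2\le\big(75\gamma(K)^2-1\big)\|h\|^2 .\tag{10}
$$
In particular, $\gamma_{\rm cen}=1/\sqrt{75}$.

Suppose that a sequence of structure preserving controllers approaches this value. For each of them $X^{-1}=sI-A-BK$ is tridiagonal, so
$$
X_{12}X_{23}=X_{13}X_{22},\qquad X_{21}X_{32}=X_{22}X_{31}.\tag{11}
$$
Along a subsequence, $X(1)\to X_0$ and $U(1)\to U_0$. Then $(I-A)X_0-BU_0=I$, and $U_0$ has spectral norm at most $1/\sqrt{75}$. The matrix $X_0$ satisfies (11). Also $p^TX_0=0$, by (10) and the continuity of point evaluation on $H_2$.

Since $p$ has no zero entry, any two rows of $X_0$ span its row space. So (11) says that columns 2 and 3 are linearly dependent, and likewise columns 1 and 2. From $\mathbf 1^TB=0$ we get $\mathbf 1^T(I-A)X_0=\mathbf 1^T$, which forces the three columns to be equal. Thus $X_0c=0$ and $BU_0c=-c$. But then
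$$
2=|c|^2\le|B^Tc|\,|U_0c|\le\sqrt{114}\cdot\sqrt{2/75}<2,
$$
a contradiction. $\square$

The second example shows that the disturbances must enter like the flows. Replace (2) by
$$
\dot x_i=A_ix_i+b_i(Bu)_i+b_i'w_i,\qquad y_i=C_ix_i,\tag{12}
$$
where $b_i'$ may differ from $b_i$. The nodes below have stable modes that only the disturbance excites. When $b_i'=b_i$, stable uncontrollable modes are never excited and can be discarded, so matching is the hypothesis that fails here.

**Proposition 5.** *For every $N\ge2$ there is a system (12) on a tree with $2N+2$ stable nodes of order at most four, with $B$ a multiple of the incidence matrix, such that $\gamma_{\rm cen}\le2$ and $\gamma_{\rm dec}\ge\sqrt N/50$.*

*Proof.* With $r=1-1/N$, define for $k=1,\dots,N$
$$
E_k(s)=\big(1-re^{\mathrm i\pi k/N}\zeta\big)\big(1-re^{-\mathrm i\pi k/N}\zeta\big),\qquad \theta^0_k(s)=\frac1{(s+1)E_k(s)} .
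$$
Then $E_k,E_k^{-1}\in RH_\infty$, and $E_k=1$ at $s=1$. Every point of the unit circle is within angle $\pi/N$ of some $e^{\pm\mathrm i\pi k/N}$. Hence
$$
\min_k|E_k|\le2(1+\pi)/N<9/N\quad\text{on }\mathbb T .\tag{13}
$$

Attach $N$ sources to one hub and $N$ sinks to another, and join the hubs by an edge called the bridge. Let $B$ be $T\ge1$ times the incidence matrix. Write $\nu$ for the entry of $Bu$ at a node, and define the node outputs by
$$
\text{source }k:\ \frac{T(\nu+\theta_k^0w_k)}{s+1},\qquad
\text{hub}:\ \frac{T\nu}{s+1},\qquad
\text{sink }k:\ \frac{E_k\nu}{s+1}.
$$
Only the sources are disturbed. The state of source $k$ includes the state of the filter $\theta_k^0$.

A centralized controller can send the flow $\theta^0_kw_k$ from source $k$ to sink $k$. This uses only the filter states, so it is stabilizing. The only non-zero node outputs are $w_k/(s+1)^2$, and $u=O(1/T)$. Thus $\gamma_{\rm cen}\le2$ for large $T$.

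Suppose that, for a sequence $T\to\infty$, there are stabilizing structure preserving controllers with $\gamma(K)\le\gamma:=\sqrt N/50$. Let the row vector $\theta(s)$ map $w$ to the flow across the bridge towards the sinks. Adding the outputs on the source side gives
$$
|\theta(s)-\theta^0(s)|\le|s+1|\sqrt{N+1}\,\gamma/T,\qquad \operatorname{Re}s\ge0.
$$
So $\theta\to\theta^0$ pointwise.

The sink side is driven only by the bridge flow. The transfer matrix from $w$ to its outputs is therefore $\rho\theta$ for some rational column vector $\rho$. Let $Z=\rho\theta_1\in RH_\infty$ be its first column. The inflows on the sink side add up to the bridge flow, so
$$
|\theta_1(1)|\le2\sqrt{N+1}\,|Z(1)|.
$$
On the axis $|\rho||\theta|\le\gamma$, so $|Z|\le\gamma|\theta_1|/|\theta|$. Since $\log|Z|$ is subharmonic,
$$
\log\frac{|\theta_1(1)|}{2\sqrt{N+1}}\le\log\gamma+\int\log\frac{|\theta_1|}{|\theta|}\,\frac{d\omega}{\pi(1+\omega^2)} .
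$$
The logarithm in the integral is non-positive, and by (13) its pointwise limit is at most $\log(9/N)-\log|E_1|$. The term $\log|E_1|$ integrates to $\log|E_1(1)|=0$. Fatou's lemma and $\theta_1(1)\to1/2$ now give
$$
\gamma\ge\frac N{36\sqrt{N+1}}>\frac{\sqrt N}{50},
$$
a contradiction. Hence $\gamma_{\rm dec}\ge\sqrt N/50$ for all large $T$. $\square$

## 6. Conclusions

For flow networks with controllable single-input nodes, matched disturbances and state feedback, the supremum of $\gamma_{\rm dec}/\gamma_{\rm cen}$ over all graphs and node dynamics lies in $(1,5/2]$. The upper bound is achieved by local potentials computed from a convex condition. Without matching, the ratio can grow at least as the square root of the number of nodes.

The exact value of the supremum remains open. The proof gives no bound on the order or gain of the node filters, and their design uses a model of the whole network. Measurement noise is not treated, nor is the reference-to-input objective of Rantzer, Lidström and Pates (2016).

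## Appendix

The following decomposition is standard.

**Lemma 6.** *Let $L$ be real symmetric and positive semidefinite, with non-positive off-diagonal entries. Then $x^*Lx$ is a finite sum of terms $|\alpha x_i-\beta x_j|^2$ with constants $\alpha,\beta\ge0$.*

*Proof.* Apply the Perron–Frobenius theorem to each irreducible block of $cI-L$, with $c$ large. This gives a vector $t$ with positive entries such that $Lt$ has non-negative entries. Comparing coefficients shows that
$$
x^*Lx=\sum_{i<j}(-L_{ij})\,t_it_j\Big|\frac{x_i}{t_i}-\frac{x_j}{t_j}\Big|^2+\sum_i\frac{(Lt)_i}{t_i}|x_i|^2 .\qquad\square
$$

## References

Arveson, W. (1975). Interpolation problems in nest algebras. *J. Funct. Anal.* 20.

Bamieh, B., Paganini, F. and Dahleh, M. (2002). Distributed control of spatially invariant systems. *IEEE Trans. Automat. Control* 47.

Bergeling, C., Pates, R. and Rantzer, A. (2019). On closed-form H-infinity optimal control and large-scale systems. arXiv:1903.06444.

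Bourgain, J. (1984). New Banach space properties of the disc algebra and $H^\infty$. *Acta Math.* 152, 1–48.

Garnett, J. (1981). *Bounded Analytic Functions.* Academic Press.

Karimi, A. and Kammer, C. (2017). A data-driven approach to robust control of multivariable systems by convex optimization. *Automatica* 85.

Lidström, C. and Rantzer, A. (2016). Optimal distributed H-infinity state feedback for systems with symmetric and Hurwitz state matrix. *American Control Conference.* arXiv:1510.00070.

McCurdy, A., Collins, I. and Jensen, E. (2026). Conditions for complete decentralization of the linear quadratic regulator. arXiv:2604.03490.

Pates, R. (2022). Passive and reciprocal networks: From simple models to simple optimal controllers. arXiv:2201.12228.

Pates, R., Bergeling, C. and Rantzer, A. (2019). On the optimal control of relaxation systems. arXiv:1909.07219.

Pates, R. and Mallada, E. (2019). Robust scale-free synthesis for frequency control in power systems. *IEEE Trans. Control Netw. Syst.* 6.

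Rantzer, A., Lidström, C. and Pates, R. (2016). Structure preserving H-infinity optimal PI control. arXiv:1612.07824.

Rotkowitz, M. and Lall, S. (2006). A characterization of convex problems in decentralized control. *IEEE Trans. Automat. Control* 51.

Shin, S., Lin, Y., Qu, G., Wierman, A. and Anitescu, M. (2022). Near-optimal distributed linear-quadratic regulator for networked systems. arXiv:2204.05551.
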